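\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\WCW}{\textsc{Weak Condorcet Winner}}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title{\bf Finding Weak Condorcet Winners for Preferences\\
Single Peaked on Graphs Close to Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents choose among $m$ candidates, one would like to find the winner with fewer comparison queries than it takes to learn all the rankings. Dey and Misra showed that $O(mn)$ queries find a weak Condorcet winner if the preferences are single peaked on a known tree. We study how far this bound extends to known graphs that are close to trees. Our lower bounds hold for all $m\ge16$ and all even $n\ge16$, against randomized algorithms that are promised a unique weak Condorcet winner. Our algorithms are deterministic.

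On graphs with at most $c$ edges more than a tree, where $4\le c\le m$, the worst case query complexity is $\Theta(mn\log c)$. In the hard profiles every voter is single peaked on one of two known trees. On graphs whose bonds (minimal edge cuts) have at most $b$ edges, where $b\ge8$, it is $\Theta(mn\min\{\log m,\,b\log n\})$ once $n$ is large in terms of $b$. For each fixed $b\ge8$ it is $\Theta(mn\log\min\{m,n\})$ with no such condition. Trees are the case $b=1$. Finally, for a fixed even $n\ge16$, a minor closed class of graphs admits an algorithm with $O(m)$ queries if and only if it excludes a fan and a graph $K_{2,\ell}$.
\end{abstract}

\section{Introduction}

A group of agents that has to select one of many candidates can rarely afford to collect a full ranking from every member. A common remedy is to ask \emph{comparison queries}, each of which makes one voter compare two candidates, and to stop when the winner is known. With $n$ voters and $m$ candidates, sorting every vote takes $O(mn\log m)$ queries. One wants to know when fewer are enough.

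A Condorcet winner, who beats every rival by a strict majority, is cheap to find. Each pairwise contest rules out one of its participants, so $O(mn)$ queries suffice. A \emph{weak} Condorcet winner only has to be unbeaten. The two notions agree when $n$ is odd. When $n$ is even, a contest can end in a tie and rule out nobody.

Dey and Misra~\cite{DM} overcame this difficulty for preferences that are single peaked on a tree. They set one voter aside and find the Condorcet winner of the others, again with $O(mn)$ queries. This is less than the cost of eliciting the profile, which they showed to be $\Theta(mn\log\ell)$ in the worst case over trees with $\ell$ leaves. Their argument rests on Demange's theorem~\cite{Demange} that every profile single peaked on a tree has a weak Condorcet winner.

Single peakedness makes sense on any connected graph~\cite{EST}, but Demange's theorem already fails on a cycle. The full electorate may then have a weak Condorcet winner although the reduced one has none. We ask whether the $O(mn)$ bound survives on graphs that resemble trees, and what replaces it when it does not.

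\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
Parameter & Upper Bound & Lower Bound\\\hline\hline
Cyclomatic number ($c$) & $O(mn\log(c+2))$ & $\Omega(mn\log c)$ for $4\le c\le m$\\
 & Theorem~\ref{thm:cub} & Theorem~\ref{thm:clb}\\\hline
Largest bond ($b$) & $O(mn\min\{\log m,b\log(\kappa n)\})$ & $\Omega(mn\min\{\log m,b\log n\})$ for $b\ge8$\\
 & Theorem~\ref{thm:bub} & Theorem~\ref{thm:blb}\\\hline
Treewidth & $O(mn\log m)$ & $\Omega(mn\log m)$ for treewidth $2$\\
 & Observation~\ref{obs:sort} & Lemma~\ref{lem:fan}\\\hline
Vertex deletions to a tree & $O(mn\log m)$ & $\Omega(mn\log m)$ for one deletion\\
 & Observation~\ref{obs:sort} & Lemma~\ref{lem:fan}\\\hline
\end{tabular}
\caption{Query complexity of \WCW, in the worst case over graphs with the given parameter. The number $\kappa$ depends only on $b$. The lower bounds assume $m\ge16$ and even $n\ge16$.}
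\label{tbl}
\end{table}

\subsection{Our Contributions}

Table~\ref{tbl} lists our bounds for four measures of the distance between a graph and a tree. The algorithms are deterministic and report all weak Condorcet winners. The lower bounds apply to randomized algorithms that are promised exactly one winner. In the following summary, $m\ge16$ and $n\ge16$ is even.

\begin{itemize}
\item For graphs with at most $c$ edges more than a tree, $4\le c\le m$, the complexity is $\Theta(mn\log c)$ [Theorems~\ref{thm:cub} and~\ref{thm:clb}]. In the hard profiles, half of the voters are single peaked on one subdivided star and the rest on another. For such an electorate, finding a winner costs as much as eliciting every vote, up to a constant factor.

\item Our main result concerns the size $b$ of the largest bond. This parameter equals one exactly for trees, and it can be bounded in graphs with very many cycles. For $b\ge8$ and $n\ge\kappa(b)$ the complexity is
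\[
\Theta\bigl(mn\min\{\log m,\ b\log n\}\bigr),
\]
with absolute constants [Corollary~\ref{cor:bond}]. Thus, for fixed $b\ge8$, the cost \emph{per voter} grows with the number of voters. A bounded electorate needs $O(m)$ queries, while for $n\ge m^{\varepsilon}$ with fixed $\varepsilon>0$ it is asymptotically optimal to sort every vote. The hard graphs are outerplanar.

\item The largest bond governs the dependence on $m$ in every minor closed class. If the bonds in the class are bounded, then $O(mn\log n)$ queries suffice. Otherwise $\Omega(mn\log m)$ are needed [Theorem~\ref{thm:minor}].
\end{itemize}

The algorithm for small bonds follows the decomposition of the graph along its two-vertex cuts. We show that a candidate has to be examined in only $(\kappa n)^{O(b)}$ parts of this decomposition. The lower bound shows that the exponent is right. It uses nested polygons, through which a majority of the voters reach $n^{\Omega(b)}$ potential opponents of a candidate although no vertex on the way beats that candidate.

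\subsection{Related Work}

Conitzer~\cite{Conitzer} studied comparison queries for single peaked preferences on a path. The extension to trees by Dey and Misra~\cite{DM} is the work closest to ours, and we borrow their plan of grading the problem by graph parameters. Conitzer and Sandholm~\cite{CS} showed that finding a strict Condorcet winner has communication complexity $\Theta(mn)$, whereas rules such as Borda and Copeland need $\Theta(mn\log m)$ bits. Shah and Yu~\cite{SY} study Condorcet consistent rules under next-best queries, measuring the competitive ratio.

Our notion of single peakedness on a graph is that of Escoffier, Spanjaard and Tydrichov\'a~\cite{EST}, who study recognition problems. Peters and Lackner~\cite{PL} show that every majority relation arises on a cycle. Eliciting one vote on a graph is an instance of sorting under antimatroid constraints~\cite{Berendsohn}, and Lemma~\ref{lem:elicit} below is a simple form of the topological heapsort of~\cite{HHIRTT}. Our constructions use pairs of voters who almost cancel, an idea due to McGarvey~\cite{McGarvey}.

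Section~\ref{sec:prelim} fixes notation and states the tools we cite. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:minor} treats minor closed classes, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and take logarithms to base two. A \emph{vote} is a linear order of the $m\ge2$ candidates, and a \emph{profile} consists of $n\ge2$ votes. The first candidate of a vote is its \emph{peak}. The set of its first $k$ candidates, for any $k$, is a \emph{prefix}. The \emph{margin} $\mu(y,x)$ is the number of voters ranking $y$ above $x$ minus the number ranking $x$ above $y$. We say that $y$ \emph{beats} $x$ if $\mu(y,x)>0$. A \emph{weak Condorcet winner} is a candidate whom nobody beats.

Let $G$ be a connected graph on the candidates. A vertex set is \emph{connected} if it induces a connected subgraph. A vote is \emph{single peaked on $G$} if all its nonempty prefixes are connected. Equivalently, each candidate other than the peak has a neighbor ranked above it. A profile is single peaked on $G$ if all its votes are. On trees this agrees with the definition in~\cite{DM}; see~\cite{EST}.

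\paragraph{Graphs.} Graphs are simple unless we call them multigraphs.
\begin{itemize}
\item A \emph{block} is a bridge or a maximal 2-connected subgraph. The blocks of a connected graph on $m$ vertices have at most $2m$ vertices in total.
\item The \emph{cyclomatic number} of a connected graph $(V,E)$ is $|E|-|V|+1$.
\item A \emph{bond} of a connected multigraph is the set of edges between the two sides of a partition of the vertices into two nonempty connected sets.
\item A \emph{fan} is a path together with a \emph{hub} adjacent to every vertex of the path. A \emph{dipole} is a multigraph with two vertices joined by at least three edges.
\end{itemize}
In a connected multigraph, two disjoint nonempty connected sets can be extended greedily to the sides of a bond. Hence a connected minor has no larger bond than the original graph, even if parallel edges are kept.

\paragraph{Problem Definitions and Known Results.} A query names a voter and two distinct candidates, and returns the one that the voter prefers.

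\begin{definition}[\WCW]
The input is a connected graph $G$, with query access to a profile single peaked on $G$. The task is to output a weak Condorcet winner or report that there is none.
\end{definition}

The cost of an algorithm is its worst case number of queries. In all lower bounds the algorithm may be randomized. It only has to succeed, with probability at least $2/3$, on profiles with exactly one weak Condorcet winner.

We use standard facts about sorting. The last one follows from binary merging~\cite{HL}.

\begin{observation}\label{obs:sort}
A whole profile can be elicited with $O(mn\log m)$ queries. For one voter, $k\ge2$ sorted lists of total length $m$ can be merged with $O(m\log k)$ queries. Two sorted lists of lengths at most $\alpha\ge1$ and at most $\beta$ can be merged with $O(\alpha\log(2+\beta/\alpha))$ queries.
\end{observation}

We also need two classical theorems on graphs.

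\begin{theorem}[Tutte~\cite{Tutte}; see also~\cite{HT}]\label{thm:tutte}
For every 2-connected graph $G$ there is a tree $\TT$ whose nodes $t$ carry multigraphs $H_t$ on subsets of $V(G)$, called \emph{skeletons}, such that:
\begin{enumerate}
\item each skeleton is a cycle, a dipole or a simple 3-connected graph, and no two adjacent skeletons are both cycles;
\item adjacent skeletons share exactly two vertices and one \emph{virtual} edge joining them, and this edge lies in no other skeleton;
\item the nodes whose skeletons contain a given vertex form a subtree;
\item the remaining edges of the skeletons are the edges of $G$, each occurring once.
\end{enumerate}
For any subtree of $\TT$, the union of its skeletons, without the virtual edges shared by two of them, is a minor of $G$.
\end{theorem}

\begin{theorem}[Oporowski, Oxley and Thomas~\cite{OOT}]\label{thm:oot}
For every $k\ge3$, all sufficiently large 3-connected graphs have the wheel with $k$ spokes or $K_{3,k}$ as a minor.
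\end{theorem}

\section{Results for \WCW}\label{sec:main}

We give the algorithms first, for the cyclomatic number and then for the largest bond. The two lower bounds follow in the same order.

\subsection{Algorithmic Results}

Both algorithms treat each block separately. The following lemma allows this.

\begin{lemma}\label{lem:block}
Let a profile be single peaked on $G$. Its restriction to any block is single peaked on that block. If a candidate $x$ is beaten, then it is beaten by a candidate that shares a block with $x$.
\end{lemma}

\begin{proof}
The first claim holds because a path between two vertices of a block stays inside the block. Suppose that $y$ beats $x$ and shares no block with it. Then some cut vertex $z\notin\{x,y\}$ shares a block with $x$ and separates $x$ from $y$. If a voter ranks $y$ above $x$, the prefix ending at $x$ is connected and contains both, so it contains $z$. Hence $z$ beats $x$.
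\end{proof}

\begin{lemma}\label{lem:elicit}
Suppose that every connected set of a graph $H$ has at most $k\ge1$ neighbors outside it. Then a vote single peaked on $H$ can be elicited with $O(|V(H)|\log(k+1))$ queries.
\end{lemma}

\begin{proof}
Find the peak with $|V(H)|-1$ queries. Then keep the outside neighbors of the known prefix in a sorted list. The head of this list is the next candidate of the vote. Each candidate enters the list once, by binary insertion.
\end{proof}

A block with few cycles satisfies this hypothesis with a small $k$, which gives our first bound.

\begin{theorem}\label{thm:cub}
If every block of $G$ has cyclomatic number at most $c$, and in particular if $G$ does, then all weak Condorcet winners can be found deterministically with $O(mn\log(c+2))$ queries.
\end{theorem}

\begin{proof}
Let $S$ be a connected set in a 2-connected block $B$, with $k$ neighbors in $B\setminus S$. Attach these neighbors as leaves to a spanning tree of $S$, and extend the result to a spanning tree of $B$. This tree has at least $k$ leaves. Since $B$ has minimum degree at least two, every leaf meets one of the at most $c$ edges outside the tree. Thus $k\le2c$.

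By Lemmas~\ref{lem:block} and~\ref{lem:elicit}, we can elicit every vote on every block within the stated bound, and this determines the winners.
\end{proof}

When only the bonds are bounded, eliciting the votes on a block can be too expensive. We therefore decompose the block further.

\begin{lemma}\label{lem:structure}
For every $b$ there is an integer $\kappa=\kappa(b)\ge2$ with the following property. Let $G$ be 2-connected with no bond larger than $b$, and root the tree $\TT$ of Theorem~\ref{thm:tutte} anywhere. Then:
\begin{enumerate}
\item[(a)] $\TT$ has height at most $2b$;
\item[(b)] if a vote is single peaked on $G$, its restriction to $V(H_t)$ is single peaked on $H_t$, and at most $\kappa$ edges of $H_t$ leave any prefix of this restriction.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any two edges of a skeleton lie on a common cycle. Deleting them splits that cycle into two paths, which extend to the sides of a bond containing both edges.

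Take a path $t_0,\dots,t_h$ in $\TT$. In each of its skeletons choose a bond containing the virtual edges shared with the neighboring skeletons on the path. Name the two sides of these bonds so that they agree on shared vertices. The unions of corresponding sides are connected, and they define a bond in the minor of $G$ associated with the path.

Every chosen bond has at least two edges. At least $h/2$ of the skeletons are not cycles, and their bonds have at least three. Each of the $h$ deleted virtual edges was counted twice. Hence $b\ge2(h+1)+h/2-2h\ge h/2$.

(b) Consider a path of $G$ whose ends, and no other vertices, lie in $H_t$. It is either an edge of $H_t$ or joins the ends of a virtual edge of $H_t$. So a connected set of $G$ meets $V(H_t)$ in a set that is empty or connected in $H_t$. This proves the first claim.

At most two edges leave a connected set of a cycle. Every skeleton is a minor of $G$, so a dipole has at most $b$ edges. The wheel with $k$ spokes and $K_{3,k}$ both have a bond of size $k$. By Theorem~\ref{thm:oot}, the number of edges of a 3-connected skeleton is therefore bounded in terms of $b$.
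\end{proof}

The algorithm first compares each candidate with the two-vertex cuts that enclose it. The survivors turn out to be almost sorted in every vote, so we finish sorting them. We then send each survivor down the decomposition, but only into parts that could contain a stronger opponent than those it has already met.

\begin{theorem}\label{thm:bub}
If no bond of $G$ has more than $b$ edges, then all weak Condorcet winners can be found deterministically with $O(mn\min\{\log m,\,b\log(\kappa(b)\,n)\})$ queries. The implied constant is absolute.
\end{theorem}

\begin{proof}
The bound $O(mn\log m)$ is Observation~\ref{obs:sort}. For the other bound we may assume that $G$ is 2-connected, by Lemma~\ref{lem:block} and because a bridge costs only $n$ queries.

Root $\TT$. For a nonroot node $t$, call the virtual edge shared with its parent the \emph{edge of $t$}, and call its ends the \emph{gates} of $t$. The root has no gates. Let $J_t$ consist of the vertices of $H_t$ other than its gates. Let $I_t$ be the union of $J_{t'}$ over the subtree rooted at $t$. The sets $J_t$ partition the candidates, and every edge of $G$ leaving $I_t$ ends in a gate of $t$.

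Call $t$ \emph{loaded} if $I_t$ contains the peak of some voter. A node has at most $n$ loaded children. Since prefixes are connected,
\begin{equation}\label{eq:gate}
\text{if $t$ is unloaded and $y\in I_t$, then every voter ranks a gate of $t$ above $y$.}
\end{equation}
Put $W=(2\kappa n)^{2b}$. By Lemma~\ref{lem:structure}(a), a subtree of $\TT$ in which every node has at most $(\kappa+1)n$ children has at most $((\kappa+1)n+1)^{2b}\le W$ nodes. We show that $O(m\log W)$ queries per voter suffice.

\medskip\noindent\emph{Step 1: filtering.}
Find every peak, and elicit every vote on every skeleton. A skeleton with $J_t=\emptyset$ has its vertices in its parent and needs no queries. Any other skeleton has at most $3|J_t|$ vertices. By Lemmas~\ref{lem:elicit} and~\ref{lem:structure}(b), this costs $O(m\log\kappa)$ queries per voter.

Next, ask every voter to compare each candidate $x$ with the gates of each node $t$ such that $x\in I_t$. This costs $O(bm)$ queries per voter. Let $R$ be the set of candidates that are beaten in none of these contests. It contains every weak Condorcet winner.

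Let $t$ be unloaded and $x\in R\cap I_t$. Each gate of $t$ is above $x$ in at most $n/2$ votes. By \eqref{eq:gate}, some gate is above $x$ in every vote. Therefore
\begin{equation}\label{eq:between}
\text{every voter ranks $x$ between the two gates of $t$.}
\end{equation}

\medskip\noindent\emph{Step 2: sorting $R$.}
Fix a voter, and consider the partial order obtained from her answers so far by transitivity. Let $A\subseteq R$ be a nonempty antichain. We claim that $|A|\le W$. Call a node $t$ \emph{active} if $I_t$ meets $A$. The active nodes form a subtree. Each $J_t$ is a chain, so $|A|$ is at most the number of active nodes.

Let $z_1\succ z_2\succ\cdots$ be the vote on $V(H_t)$, which is known. To a child of $t$ with gates $z_\alpha$ and $z_\beta$, where $\alpha<\beta$, assign the integer interval $[\alpha,\beta-1]$. Suppose that two unloaded active children have disjoint intervals $[\alpha,\beta-1]$ and $[\alpha',\beta'-1]$, say with $\beta\le\alpha'$. Take $x,x'\in A$ in their respective sets $I$. By \eqref{eq:between}, the answers already show that
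\[
x\succ z_\beta\succeq z_{\alpha'}\succ x',
\]
which is impossible in an antichain.

The intervals of the unloaded active children thus intersect pairwise, and so they have a common point $\gamma$. The edges of these children all leave the prefix $\{z_1,\dots,z_\gamma\}$. By Lemma~\ref{lem:structure}(b) there are at most $\kappa$ of them. Hence $t$ has at most $\kappa+n$ active children, which proves the claim.

By Dilworth's theorem, $R$ splits into at most $W$ known chains. Merging them sorts $R$ with $O(m\log W)$ queries. We do this for every voter.

\medskip\noindent\emph{Step 3: searching for opponents.}
Process $\TT$ from the root downwards. Each node $t$ receives a set $L_t\subseteq R$, and the root receives $R$. At $t$, merge the sorted lists $J_t\setminus L_t$ and $L_t$ for every voter. The comparisons between $L_t$ and the gates of $t$ are known from the parent. So we now know how every voter compares each $x\in L_t$ with each vertex of $H_t$.

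If a vertex of $H_t$ beats $x$, mark $x$ as beaten and pass it to no child. Otherwise pass $x$ to each child $t'$ such that
\begin{itemize}
\item $t'$ is loaded, or
\item some voter ranks exactly one gate of $t'$ strictly above $x$.
\end{itemize}
At the end, output the unmarked members of $R$.

To prove correctness, let $x\in R$ be beaten by $y\in J_{t^*}$, and suppose that $x$ is never marked. Then $x\notin L_{t^*}$. So the path from the root to $t^*$ contains a node $t$ and its child $t'$ with $x\in L_t\setminus L_{t'}$. The child $t'$ is unloaded, and each voter ranks both or neither of its gates above $x$. By \eqref{eq:gate}, a voter who ranks $y$ above $x$ ranks one gate, and hence both, above $x$. These gates beat $x$ and lie in $H_t$. Thus $x$ is marked at $t$, a contradiction.

It remains to count the queries. For each voter, the vertices of $H_t$ above $x$ form a prefix of her vote on $H_t$. By Lemma~\ref{lem:structure}(b), $x$ is passed to at most $n+\kappa n$ children of $t$. Hence $x$ lies in at most $W$ of the sets $L_t$, and $\sum_t|L_t|\le mW$. Recall that $\sum_t|J_t|=m$. By Observation~\ref{obs:sort} and concavity of the logarithm, the cost per voter is at most a constant times
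\[
\sum_{t:\,J_t\ne\emptyset}|J_t|\log\Bigl(2+\frac{|L_t|}{|J_t|}\Bigr)\le m\log(2+W).\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

Both lower bounds hide the winner in the same way. A set of \emph{contenders} is tied with a set of \emph{challengers}. For every contender but one, a small change in one vote lets some challenger beat it. An algorithm has to look for many of these changes, and to look in the right places it must almost sort the votes. We describe this device first and embed it in graphs afterwards.

\paragraph{Test pairs.}
Fix positive integers $g,a,r$ and $\rho\ge2$ such that $K=a\rho\ge4$. For each $j\in[g]$ there is a list $X_j$ of $K$ contenders and a set $Y_j$ of $K$ challengers. Each $X_j$ is cut into $a$ consecutive \emph{segments} of length $\rho$. Let $X$ be the concatenation of $X_1,\dots,X_g$. Let $Y=\bigcup_jY_j$, with a fixed order.

There are $p=ar$ \emph{test pairs}, each with a forward and a backward voter. Each pair is given an index in $[a]$, and each index is given to $r$ pairs. A pair \emph{owns} the segment with its index in every $X_j$.

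A \emph{cell} is an element $(i,y)$ of $[p]\times Y$, so there are $N=pgK$ cells. An \emph{assignment} $\varphi$ maps each cell $(i,y)$ with $y\in Y_j$ to a contender in the segment of $X_j$ owned by pair $i$. It is \emph{balanced} if, for all $i$ and $j$, every contender of this segment receives exactly $a$ of the cells in $\{i\}\times Y_j$. In that case every contender receives $p$ cells in total. The \emph{class} of a contender $x$ for pair $i$ is
\[
\{x\}\cup\{y:\varphi(i,y)=x\}.
\]
A \emph{defect set} is a set $D$ of cells on which $\varphi$ is injective.

Given a balanced $\varphi$ and a defect set $D$, pair $i$ orders $X\cup Y$ as follows.
\begin{itemize}
\item The forward voter lists the classes in the order of $X$. Within a class she lists the challengers in their fixed order, and then the contender.
\item The backward voter lists the classes in the reverse order. Within a class she lists the contender, and then the challengers in their fixed order. As an exception, if $(i,y)\in D$, then she moves $y$ to the top of its class.
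\end{itemize}
The pair contributes zero to every margin between contenders. For $y\in Y$ and $x\in X$, it contributes $2$ to $\mu(y,x)$ if $(i,y)\in D$ and $\varphi(i,y)=x$, and zero otherwise.

\begin{lemma}\label{lem:hide}
Suppose that, for every balanced $\varphi$ and every defect set $D$, the test pairs are extended to a profile $\PP(\varphi,D)$ on fixed sets of candidates and voters, such that:
\begin{enumerate}
\item[(i)] $\PP(\varphi,D)$ differs from $\PP(\varphi,\emptyset)$ only by the moves described above, and each class occupies consecutive positions in the backward vote of its pair;
\item[(ii)] the set of weak Condorcet winners of $\PP(\varphi,D)$ is $X\setminus\varphi(D)$.
\end{enumerate}
Then \WCW\ on these profiles requires $\Omega(N\log\rho)$ queries.
\end{lemma}

\begin{proof}
Choose a balanced $\varphi$ uniformly. Then choose, independently for each $x\in X$, a uniform cell $w_x\in\varphi^{-1}(x)$. Let $\PP^*$ be the profile whose defects are all the cells $w_x$. Let $\PP^x$ be the profile in which only $w_x$ is omitted. By (ii), $x$ is the unique winner of $\PP^x$.

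Take an algorithm of cost $Q$, and stop it after $Q$ queries on every input. Fixing its coins gives a binary decision tree of depth at most $Q$ that outputs $x$ on $\PP^x$ with probability at least $2/3$, where $x$ is also uniform.

Call a query \emph{internal} if it asks the backward voter of some test pair $i$ about two members of one class for $i$. Such a query \emph{touches} the cell $(i,y)$ for each challenger $y$ that it names. By (i), $\PP^*$ and $\PP^x$ give the same answer to every query that does not touch $w_x$. Let $T$ be the number of cells touched in the run on $\PP^*$, and let $T_x$ count those in $\varphi^{-1}(x)$.

\medskip\noindent\emph{Many cells must be touched.}
The run on $\PP^*$ has a single output. It coincides with the run on $\PP^x$ unless it touches $w_x$. Since $|X|\ge4$,
\begin{equation}\label{eq:touch}
\sum_{x\in X}\Pr[\text{the run on $\PP^*$ touches }w_x]\ \ge\ \frac23|X|-1\ \ge\ \frac{|X|}3.
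\end{equation}
Fix $x$, and condition on $\varphi$ and on all $w_{x'}$ with $x'\ne x$. This determines the run on $\PP^x$. List the cells of $\varphi^{-1}(x)$ that this run touches, in order of first touch, and let $\ell$ be their number. The run on $\PP^*$ touches $w_x$ exactly when $w_x$ is on the list, which has probability $\ell/p$. If $w_x$ is the $k$th cell of the list, then $T_x\ge k$. If it is not on the list, then $T_x=\ell$. So the conditional expectation of $T_x$ is at least $\ell/2$.

Together with \eqref{eq:touch}, this gives $\mathbb E[T]\ge p|X|/6=N/6$. Since $T\le2Q$ and $T\le N$, we obtain
\begin{equation}\label{eq:many}
N\le12Q\qquad\text{and}\qquad\Pr[T\ge N/12]\ge1/12.
\end{equation}

\medskip\noindent\emph{Touching many cells is expensive.}
Fix a set $S$ of queries to backward test voters about members of $X\cup Y$. Suppose that it names at least $N/12$ distinct cells. We bound the probability that all queries in $S$ are internal, an event that depends only on $\varphi$.

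First suppose that each cell is assigned independently and uniformly within its segment. For each pair, view its queries in $S$ as the edges of a graph without isolated vertices. Every component has to lie in one class. For a component with $k$ challengers and at least one contender, this has probability at most $\rho^{-k}$. For a component with $k$ challengers and no contender, we have $k\ge2$, and the probability is at most $\rho^{-(k-1)}\le\rho^{-k/2}$. Different components involve different cells. So the overall probability is at most $\rho^{-N/24}$.

An independent assignment is balanced with probability
\[
\Bigl(\frac{K!}{(a!)^{\rho}\rho^{K}}\Bigr)^{pg}\ \ge\ \Bigl(\frac{(K/e)^K}{a^K\rho^K}\Bigr)^{pg}=e^{-N}.
\]
For a uniform balanced assignment, the probability is therefore at most $e^N\rho^{-N/24}$.

The decision tree has at most $2^Q$ leaves, and the queries on the way to a leaf have at most $2^Q$ subsets. If $T\ge N/12$, one of these subsets names at least $N/12$ cells and consists of internal queries. By a union bound and \eqref{eq:many},
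\[
1/12\le4^Qe^N\rho^{-N/24}.
\]
Taking logarithms and using $N\le12Q$ gives $N\log\rho=O(Q)$.
\end{proof}

In both constructions we reach exactly $m$ candidates by \emph{padding}. We attach a pendant path to the graph. Every voter ranks the new vertices last, in order of their distance from the old graph. They are all beaten and they beat no old candidate, so we ignore them when computing margins. We write $\rev{X_j}$ for the reverse of $X_j$.

The first construction consists of parallel paths, which half of the voters traverse in each direction.

\begin{theorem}\label{thm:clb}
Let $m\ge10$, let $4\le c\le m$, and let $n\ge6$ be even. There is a graph with $m$ vertices and cyclomatic number at most $c$ on which \WCW\ requires $\Omega(mn\log c)$ queries. This holds even if a known half of the voters is single peaked on one known tree and the other half on another, where both trees are subdivided stars with at most $c+2$ leaves.
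\end{theorem}

\begin{proof}
Put $K=\rho=\min\{c,\lfloor(m-2)/2\rfloor\}$, $a=1$, $g=\lfloor(m-2)/(2K)\rfloor$ and $r=p=n/2-2$. Join two vertices $s$ and $s'$ by $K+1$ internally disjoint paths. The inner vertices of the first path are $X$, in order from $s$. Each other path has $g$ inner vertices, and the $j$th of them lies in $Y_j$. Attach the padding at $s$. The cyclomatic number is $K$.

A forward voter ranks $s$ first, then the groups $X_j\cup Y_j$ in increasing order of $j$, and then $s'$. A backward voter ranks $s'$ first, then the groups in decreasing order, and then $s$. The test pairs order the groups internally as prescribed.

There are four further voters. Two are forward and use $Y_j\succ X_j$ in each group. Two are backward and use $\rev{X_j}\succ Y_j$. Split each $Y_j$ into four nonempty parts, and let these four voters use the four cyclic shifts of the parts. Finally, one forward and one backward voter among the four each exchange their first two candidates.

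Every forward vote is single peaked on the tree obtained by deleting the edges between $s'$ and $Y_g$. Every backward vote is single peaked on the tree obtained by deleting the edges between $s$ and $Y_1$. These are subdivided stars with at most $K+2$ leaves.

Condition (i) of Lemma~\ref{lem:hide} is clear, so we check (ii). All backward voters rank $s$ last, so $s$ beats nobody. It is beaten by the candidate that was exchanged with it. The same holds for $s'$. Candidates in different groups tie. Since $a=1$, each test pair cancels on the challengers. The four further voters then make each part of $Y_j$ beat the next one cyclically, so every challenger is beaten. These four voters contribute zero to every margin between a contender and a member of $X\cup Y$. Hence a contender is beaten exactly when it lies in $\varphi(D)$.

Lemma~\ref{lem:hide} applies with $N=\Omega(mn)$ and $\log\rho=\Omega(\log c)$.
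\end{proof}

The elicitation algorithm of~\cite{DM} recovers every vote of such a profile with $O(mn\log c)$ queries. So a second tree is enough to remove the advantage of asking only for a winner.

The graph above has a bond of size $K+1$. To keep the bonds small, we let the voters reach the challengers through nested polygons. The vertices of the polygons are then ranked high and threaten to beat the contenders. However, a voter can skip one vertex of every polygon and still reach every challenger. We share this skipping among the voters, so a larger electorate permits longer polygons.

\begin{theorem}\label{thm:blb}
Let $m\ge16$, let $b\ge8$, and let $n\ge16$ be even. There is an outerplanar graph with $m$ vertices and no bond larger than $b$ on which \WCW\ requires $\Omega(mn\min\{\log m,\,b\log n\})$ queries. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $a=\min\{\lfloor n/8\rfloor,\lfloor\sqrt{m/4}\rfloor\}\ge2$. Let $d$ be the largest integer with $2d+4\le b$ and $a^d\le m/4$. Then $d\ge2$. Put
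\[
\rho=a^{d-1},\qquad K=a^d,\qquad g=\Bigl\lfloor\frac m{3K+1}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac n{8a}\Bigr\rfloor .
\]

\medskip\noindent\emph{The graph.}
A \emph{polygon} is a cycle of length $a+1$ with one \emph{base} edge and $a$ \emph{free} edges. Start with one polygon of level $1$, with base $uv$. For $k=2,\dots,d$, make every free edge of level $k-1$ the base of a new polygon of level $k$. For each of the $K$ free edges of level $d$, add a challenger adjacent to its two ends. Call the result $Z$. The vertices of its polygons are called \emph{junctions}, and there are $K+1$ of them.

Color the junctions with $a+1$ colors so that every polygon contains each color once. This can be done level by level. After deleting any one color, the remaining junctions are connected. Indeed, each polygon becomes a path, and a polygon of level above $1$ still shares a vertex with its parent. Moreover, every challenger and every deleted junction has a remaining junction as a neighbor.

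Take colored copies $Z_1,\dots,Z_g$ of $Z$. Copy $Z_j$ has junctions $U_j$, challengers $Y_j$ and first base $u_jv_j$. Let $U_j^k$ be its junctions of color $k$. Add a path through $X$ in order. Join $v_j$ to $u_{j+1}$ for $j<g$. Join $u_1$ to the first contender and $v_g$ to the last.

This graph is 2-connected and outerplanar. Its inner faces are the polygons, the triangles at the challengers, and one central face whose boundary contains $X$ and all the edges $u_jv_j$. In the dual graph the inner faces form a tree, in which every node is within distance $d+1$ of the central face. The bonds of a connected plane graph correspond to the cycles of its dual. Such a cycle consists of the outer face and a path with at most $2d+3$ nodes in this tree. Every bond therefore has at most $2d+4\le b$ edges. Padding preserves this bound and outerplanarity.

\medskip\noindent\emph{The voters.}
All voters come in pairs. The forward voter of a pair ranks the groups $X_j\cup Y_j\cup U_j$ in increasing order of $j$, and the backward voter in decreasing order. We describe the orders within group $j$. For a connected set $S$ and $z\in S$, let $[S]_z$ be a fixed order of $S$ that starts at $z$ and has connected prefixes.

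A test pair orders $X_j\cup Y_j$ as prescribed. Its forward voter inserts $[U_j]_{u_j}$ immediately before the classes of the segment that the pair owns. Its backward voter inserts $[U_j]_{v_j}$ immediately before these classes in her own order.

The other $n/2-ar$ pairs are \emph{balancing pairs}. Give each of them a color, so that every color is used at least $r+1$ times. This is possible because
\[
ar+(a+1)(r+1)\le4ar\le n/2 .
\]
A balancing pair of color $k$ votes as follows, with $Y_j$ and $U_j^k$ in fixed orders.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
 & \text{forward voter} & \text{backward voter}\\\hline
u_j\notin U_j^k & [U_j\setminus U_j^k]_{u_j}\succ Y_j\succ X_j\succ U_j^k & \rev{X_j}\succ[U_j]_{v_j}\succ Y_j\\
u_j\in U_j^k & X_j\succ[U_j]_{u_j}\succ Y_j & [U_j\setminus U_j^k]_{v_j}\succ Y_j\succ\rev{X_j}\succ U_j^k
\end{array}
\]
The second row is well defined because $u_j$ and $v_j$ have different colors.

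Every forward voter lists $X$ in path order. She lists each $Z_j$ starting from $u_j$ and with connected prefixes, and for $j>1$ she ranks $u_j$ below its neighbor $v_{j-1}$. Her peak is $u_1$ or the first contender, and these two are adjacent. So her vote is single peaked on the graph. The argument for backward voters is symmetric.

\medskip\noindent\emph{The margins.}
Candidates in different groups tie, and so do any two contenders. Let $x\in X_j$, $y\in Y_j$ and $z\in U_j^k$.
\begin{itemize}
\item A test pair contributes $2$ to $\mu(z,x)$ if it owns the segment of $x$, and zero otherwise. A balancing pair contributes $-2$ if it has color $k$, and zero otherwise. Thus $\mu(z,x)\le2r-2(r+1)<0$, and $x$ beats $z$.
\item All test voters, and at least one voter of every balancing pair, rank $z$ above $y$. Thus $z$ beats $y$.
\item Every balancing pair contributes zero to $\mu(y,x)$.
\end{itemize}
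So all junctions and challengers are beaten, and a contender is beaten exactly when it lies in $\varphi(D)$. This is condition (ii) of Lemma~\ref{lem:hide}. Condition (i) holds because the junctions are inserted between classes.

\medskip\noindent\emph{The bound.}
We have $ar\ge n/16$ and $gK\ge m/8$, so $N\ge mn/128$. It remains to estimate
\[
\log\rho=(d-1)\log a\ge\tfrac13(d+1)\log a .
\]
If $a=\lfloor\sqrt{m/4}\rfloor$ or $a^{d+1}>m/4$, this is $\Omega(\log m)$. Otherwise $a=\lfloor n/8\rfloor$, and the maximality of $d$ gives $2(d+1)+4>b$. Then $d+1\ge b/4$, so $\log\rho=\Omega(b\log n)$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

Theorems~\ref{thm:bub} and~\ref{thm:blb} together give our main result.

\begin{corollary}\label{cor:bond}
Let $m\ge16$, let $b\ge8$, and let $n\ge16$ be even. Consider the deterministic or randomized query complexity of \WCW, in the worst case over graphs with $m$ vertices and no bond larger than $b$. If $n\ge\kappa(b)$, it is $\Theta(mn\min\{\log m,\,b\log n\})$ with absolute constants. Without this condition it is $\Theta(mn\log\min\{m,n\})$ with constants depending on $b$.
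\end{corollary}

\section{Minor Closed Classes}\label{sec:minor}

We now show that bounded bonds are also necessary for a linear dependence on $m$ in a minor closed class. Large bonds force one of two minors, and either of them can simulate an unrestricted electorate. Both have treewidth two, and both become trees when one vertex is deleted.

\begin{lemma}\label{lem:fan}
Let $m\ge12$ and let $n\ge14$ be even. Then \WCW\ requires $\Omega(mn\log m)$ queries on $K_{2,m-2}$, and also on the fan with $m$ vertices.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:clb}, unrestricted profiles with $m'\ge10$ candidates and an even number $n'\ge6$ of voters require $\Omega(m'n'\log m')$ queries. We embed such a profile in each graph without changing its winners. In both cases a query to the new profile can be answered with at most one query to the old one.

For $K_{2,m-2}$, take $m'=m-2$ and $n'=n$, and let $\{s,s'\}$ be the side of size two. Half of the voters insert $s$ second and $s'$ last. The other half insert $s'$ second and $s$ last. The votes are single peaked. Both new candidates are beaten, and they beat nobody.

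For the fan, place $m'=m-1$ candidates on the path, and let $n'$ be the largest even number below $n/2$. The $n'$ original voters put the hub first. The other $n-n'$ voters put the hub last; half of them list the path in one direction and half in the other. The votes are single peaked, every candidate beats the hub, and the other margins are unchanged.
\end{proof}

\begin{theorem}\label{thm:minor}
Let $\mathcal F$ be a minor closed class of graphs.
\begin{enumerate}
\item If $\mathcal F$ excludes some fan and some $K_{2,\ell}$, then its connected members have bounded bonds. On them, \WCW\ can be solved deterministically with $O(mn\log\min\{m,n\})$ queries, where the constant depends on $\mathcal F$.
\item Otherwise its bonds are unbounded. For every $m\ge12$ and even $n\ge14$, some $m$-vertex graph in $\mathcal F$ requires $\Omega(mn\log m)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
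In the second case $\mathcal F$ contains all fans or all graphs $K_{2,\ell}$. These have unbounded bonds, and Lemma~\ref{lem:fan} applies.

In the first case, choose $\ell$ so that $\mathcal F$ excludes both $K_{2,\ell}$ and the fan over a path with $\ell$ vertices. Suppose that a connected graph in $\mathcal F$ has a bond with more than $k^2$ edges. One side contains more than $k$ endpoints of these edges. Contract the other side to a hub. On the first side, contract a spanning forest in which each tree contains exactly one endpoint. We obtain a connected graph on more than $k$ vertices, all adjacent to the hub.

If $k$ is large in terms of $\ell$, this graph has a path on $\ell$ vertices or a vertex of degree at least $\ell$. With the hub, this yields one of the two excluded minors. So the bonds are bounded, and Theorem~\ref{thm:bub} applies.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

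The $O(mn)$ bound for trees extends to graphs whose blocks have bounded cyclomatic number. For even electorates it fails on graphs with bonds of size at most eight, where the extra factor is $\log\min\{m,n\}$. In minor closed classes with unbounded bonds the extra factor is $\log m$.

Several questions remain. If the largest bond is at most two, every block is an edge or a cycle, so Theorem~\ref{thm:cub} gives $O(mn)$ queries. We do not know the exact complexity for $3\le b\le7$. When $b$ grows and $n$ is small compared with $\kappa(b)$, our two bounds may differ, and it would be good to remove $\kappa$ from Theorem~\ref{thm:bub}. Finally, our results concern the worst graph in a class. A bound that is tight for each individual graph would have to depend on the number of voters in a nonlinear way, as Corollary~\ref{cor:bond} shows.

\end{document}
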